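\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{keywords}
  {\centerline{\bf\small Keywords}\begin{quote}\small}
  {\par\end{quote}}
\newcommand{\Oall}{\mathcal{O}}
\newcommand{\OT}{\mathcal{O_T}}

\begin{document}

\title{\sc Strong Edges by a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the weights of a graph are known only to lie in some set, an edge is
called \emph{strong} if every maximum spanning tree contains it, whichever
weights are the true ones. Zaffalon and Hutter based their robust inference
of dependency trees on a characterization of strong edges by cycles. Their
proof uses two exchange constructions, one along a cycle and one across a
cut. We give a self-contained proof in which a single exchange yields both
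implications, with no cut and no separate case for tied weights. The theorem
is obtained in full. We also show that the strong edges of a graph on $m$
nodes can be detected exactly in time $O(m^3)$ instead of $O(m^4)$, and that
this is optimal for deterministic procedures that only test dominance between
edges.
\end{abstract}

\begin{keywords}
Spanning trees, strong edges, partial orders, edge exchange, robust inference.
\end{keywords}

\section{Introduction}\label{secInt}

The problem considered here is to decide which edges must belong to a maximum
spanning tree when the weights are uncertain. It comes from statistics. Chow
and Liu \cite{CL68} showed that a best tree approximation to the joint
distribution of $m$ variables is a maximum spanning tree for their pairwise
mutual information. A finite sample does not determine these numbers.
Zaffalon and Hutter \cite{ZH05} therefore keep a whole set of weight
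functions, and report only the \emph{strong} edges, which no optimal tree
omits (Section~\ref{secB}).

Their main theorem \cite[Theorem~2]{ZH05} reduces this task to comparing
edges in pairs. Under an assumption on the set of weight functions, an edge
is strong exactly when every cycle through it has an edge that is lighter for
all of these functions. They prove sufficiency by adding the edge to an
optimal tree and exchanging along the resulting cycle. For necessity they
assert, without proof, that the edges can be suitably ordered. They then make
a second construction: they split an optimal tree in two, locate an edge
across the split, check that it gives a new tree, and treat unequal and equal
weights separately.

We show that the second construction is unnecessary. The first exchange gives
an inequality between the edge that enters the tree and the edge that leaves
it. Sufficiency follows when the given edge enters, and necessity when it
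leaves (Section~\ref{secChar}). The proof also constructs the required order.
It quotes no result on optimal trees, not even the correctness of Kruskal's
algorithm \cite{Kru56}.

The rest of the paper is not needed for the proof. We derive an exact cubic
procedure, which can replace both the exact quartic procedure and the
approximate cubic one of \cite{ZH05} (Section~\ref{secAlg}). We then trace the
proof on a small graph (Section~\ref{secAE}), weaken its assumption, and give
a matching lower bound (Section~\ref{secE}).

The closest earlier work, apart from \cite{ZH05}, concerns special sets of
weights. Yaman, Kara\c{s}an and P{\i}nar \cite{YKP01} treat intervals, and
test an edge in the scenario least favourable to it. Their strong edges need
only lie in \emph{some} optimal tree for each scenario. Kasperski and
Zieli\'nski \cite{KZ07} study such questions for matroids, and
Salazar-Neumann \cite{Sal07} for compact convex sets of weights. Joseph
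\cite{Jos08} considers partially ordered edges. He finds the union of the
optimal trees, rather than their intersection, by listing an edge as early as
possible. Our choice of order is the mirror image of his, and is the ordinal
form of the scenario in \cite{YKP01}. The other ingredients are classical as
well. The exchange inequality is the usual path optimality condition
\cite[Chapter~13]{AMO93}. Rerouting a path through a tree is a standard way to
see that maximum spanning trees contain routes of maximum capacity
\cite{Hu61}. Our contribution is to combine these ingredients so that one
exchange proves the whole theorem.

\section{Background}\label{secB}

\subsection{Spanning trees}

Let $G=(V,E)$ be a finite connected simple graph with $m$ nodes. In
\cite{ZH05} the graph is complete, but the proof does not need this. Paths,
cycles and trees are identified with their sets of edges, and cycles are
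simple. We write $+$ and $-$ for adding and removing one edge.

Two elementary properties of trees will be used. The spanning trees are the
connected spanning subgraphs with $m-1$ edges. Also, a spanning tree $T$
contains exactly one path between the endpoints of any edge $f\in E$. We
denote this path by $T[f]$. In particular, $T[f]=\{f\}$ when $f\in T$.

Given $w:E\to\mathbb{R}$, a spanning tree is \emph{optimal for $w$} if its
total weight is maximum. There may be several such trees.

\subsection{Set-based weighted graphs}

Fix a non-empty set $W$ of functions $w:E\to\mathbb{R}$. The following
notions are those of \cite{ZH05}.

\begin{definition}
An edge is \emph{strong} if, for each $w\in W$, it lies in every tree that is
optimal for $w$. An edge $e$ \emph{dominates} an edge $f$ when every $w\in W$
satisfies $w(e)>w(f)$.
\end{definition}

Dominance is irreflexive and transitive. We write total orders on $E$ as
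lists. Let $\Oall$ be the set of lists in which each edge precedes all those
it dominates. Let $\OT$ be the set of lists along which some $w\in W$ is
non-increasing. Then $\emptyset\neq\OT\subseteq\Oall$.

The assumption of the theorem is that these two sets are equal. Ties are
allowed: asking for strictly decreasing weights in the definition of $\OT$
would only make the assumption stronger.

\section{Strong edges}\label{secSE}

\subsection{The characterization by cycles}\label{secChar}

\begin{theorem}[Zaffalon and Hutter]\label{thm}
If $\Oall=\OT$, then an edge $e$ is strong if and only if it dominates some
edge of every cycle through $e$.
\end{theorem}

\begin{proof}
Let $T$ be optimal for some $w\in W$, and let $f,g$ be distinct edges with
$g\in T[f]$. Then $g$ lies on the cycle $T[f]+f$, so $T+f-g$ is connected and
is a spanning tree. It weighs no more than $T$, and if $g$ is strong it cannot
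be optimal. Hence
\begin{equation}\label{ex}
  w(f)\le w(g),\qquad\text{strictly if $g$ is strong.}
\end{equation}

($\Leftarrow$) If $e$ is not strong, it is missing from a tree $T$ that is
optimal for some $w\in W$. By (\ref{ex}) with $f=e$, it dominates no edge of
the cycle $T[e]+e$.

($\Rightarrow$) Take any list in $\Oall$, and move $e$ and the edges it
dominates to the end, keeping their relative order. By transitivity a moved
edge dominates only moved edges, so the new list is still in $\Oall=\OT$.
Choose $w\in W$ non-increasing along it. An edge lighter than $e$ comes after
$e$ and so was moved. Thus \emph{$e$ dominates every edge $f$ with
$w(f)<w(e)$}.

Now let $e$ be strong, let $T$ be optimal for $w$, and let $C$ be a cycle
through $e$. The paths $T[f]$, for $f\in C-e$, join up into a walk in $T$
between the endpoints of $e$. Since $e\in T$, this walk uses $e$. So
$e\in T[f]$ for some $f\in C-e$, and (\ref{ex}) with $g=e$ gives $w(f)<w(e)$.
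Hence $e$ dominates $f$.
\end{proof}

The implication ($\Leftarrow$) is the argument of \cite{ZH05}, and it holds
without the assumption $\Oall=\OT$. The saving is in ($\Rightarrow$), which
reuses the same inequality and builds no further tree.

\subsection{Exact detection in cubic time}\label{secAlg}

Call the condition on $e$ in Theorem~\ref{thm} the \emph{cycle condition}. As
noted in \cite{ZH05}, it holds exactly when deleting $e$ and the edges it
dominates separates the endpoints of $e$. This takes $O(m^2)$ time to check,
if a dominance test takes constant time. Checking every edge gives the bound
$O(m^4)$ of that paper.

At most $m-1$ edges need to be checked. The others can be discarded
beforehand by a partial-order version of the familiar red rule
\cite[Chapter~6]{Tar83}.

\begin{enumerate}
\item Start with $F=\emptyset$ and insert the edges of $G$ into $F$ one at a
time. Whenever a cycle appears, discard from $F$ an edge of that cycle which
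dominates no other edge of it.
\item Output the edges of $F$ that satisfy the cycle condition in $G$.
\end{enumerate}

\begin{proposition}\label{alg}
The procedure outputs exactly the edges that satisfy the cycle condition, in
time $O(m^3)$. These edges are strong, and if $\Oall=\OT$ they are all the
strong edges.
\end{proposition}

\begin{proof}
Every discarded edge violates the cycle condition, so the output is as
stated. The claims on strong edges follow from Section~\ref{secChar}.

After each round of Step~1 the set $F$ is a forest. Hence an insertion creates
at most one cycle, which is found in time $O(m)$. To choose the edge to
discard, take the first edge of the cycle as a candidate and scan the others,
replacing the candidate by the current edge whenever it dominates that edge.
The candidates form a descending chain, so the last one dominates no
candidate. It dominates no other edge of the cycle either: by transitivity,
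such an edge would have become a candidate when it was scanned. Thus Step~1
has $O(m^2)$ rounds of cost $O(m)$. Step~2 makes at most $m-1$ checks of cost
$O(m^2)$.
\end{proof}

\section{An example}\label{secAE}

Suppose that the weights range independently over closed intervals
$[l(f),u(f)]$. Then $\Oall=\OT$. Indeed, given a list $f_1,f_2,\ldots$ in
$\Oall$, put $w(f_k)=\min_{i\le k}u(f_i)$. This is non-increasing and at most
$u(f_k)$. It is at least $l(f_k)$, because $f_k$ dominates no earlier edge.

Take the complete graph on the nodes $a,b,c,d$, with the following intervals.
\begin{center}
\begin{tabular}{cccccc}
\hline
$ab$ & $cd$ & $ac$ & $bd$ & $bc$ & $ad$\\
\hline
$[5,6]$ & $[1,3]$ & $[2,9]$ & $[2,8]$ & $[1,2]$ & $[0,2]$\\
\hline
\end{tabular}
\end{center}
The edge $e=ab$ dominates $cd$, $bc$ and $ad$, and there is no other
dominance. So the displayed list is in $\Oall$, and $e$ is the only strong
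edge.

The proof turns this list into $ac,bd,ab,cd,bc,ad$, which is realized by the
weights $9,8,5,3,2,1$. The optimal tree is $T=\{ac,ab,bd\}$. Consider the cycle
formed by $e$ and the path $a,c,d,b$. Rerouting this path through $T$ gives the
walk $a,c,a,b,d,b$. The walk uses $e$ inside $T[cd]$, and so the proof finds
the dominated edge $cd$.

\section{Extensions}\label{secE}

\subsection{A weaker assumption}

The equality $\Oall=\OT$ served only to obtain the italicized sentence in the
proof. The theorem therefore holds for an edge $e$ as soon as there is one
$w\in W$ under which every edge lighter than $e$ is dominated by $e$.

This requirement is strictly weaker. On a triangle, let $W$ consist of the
three cyclic shifts of $(1,2,3)$. Each edge is the lightest under one of them,
so the requirement holds for all edges. Yet $\OT$ contains only three of the
six lists in $\Oall$.

Some assumption is needed. On a triangle with $W=\{(2,3,1),(2,1,3)\}$, the
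first edge is strong but dominates neither of the others.

\subsection{A lower bound}

The order of growth in Proposition~\ref{alg} cannot be improved if $W$ is
accessible only through dominance.

\begin{proposition}
Suppose a deterministic procedure finds the strong edges of the complete graph
on $m$ nodes whenever $\Oall=\OT$, and learns about $W$ only by asking whether
one edge dominates another. Then on some input it asks at least
$(m^3-m)/6-(m-1)$ questions.
\end{proposition}

\begin{proof}
For a strict partial order $P$ on $E$, let $W$ consist of all $w$ such that
$w(e)>w(f)$ whenever $(e,f)\in P$. Every list extending $P$ is in $\OT$. If
$e\neq f$ and $(e,f)\notin P$, moving $e$ and the edges below it to the end of
such a list gives one in which $f$ precedes $e$. So dominance is exactly $P$,
and $\Oall=\OT$.

Number the nodes $1,\ldots,m$ and let $p_i=\{i,i+1\}$. Call the remaining edges
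chords, and let $P$ consist of all pairs $(p_i,f)$ with $f$ a chord. Every
cycle contains a chord, so every $p_i$ is strong.

Now take a chord $f=\{j,k\}$ with $j\le i<k$, and remove the single pair
$(p_i,f)$ from $P$. What remains is a strict partial order. In it, $p_i$
dominates no edge of the cycle $j,j+1,\ldots,k,j$, so $p_i$ is not strong. On
input $P$ the procedure must therefore ask about $(p_i,f)$. The number of such
pairs is
\[
  \sum_{i=1}^{m-1}\bigl(i(m-i)-1\bigr)=\frac{m^3-m}{6}-(m-1).\qedhere
\]
\end{proof}

\section{Conclusions}\label{secC}

Both halves of the characterization of strong edges follow from one exchange
along a tree path. The assumption on the weights enters once, to supply a
weight function under which being lighter than the given edge means being
dominated by it.

The detection procedure uses the weights only through dominance tests, as does
the exact procedure of \cite{ZH05}. It returns the same edges, within the time
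bound that was obtained there only for an approximation.

\end{document}
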